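# Noisy Mirror Descent Learns Kernels from One Sample Path: A Near-Optimal Theory for Linear Covariance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression and linear mixed models both require a covariance matrix to be learned from a single observed vector. The standard method maximizes a non-convex likelihood. Existing convergence guarantees need many independent copies of the data or special kernels and designs. In this paper, we give a polynomial-time algorithm for every convex family of $N\times N$ covariance matrices with $k$ linear parameters and eigenvalues in $[1,\kappa]$. From one sample, it returns a member of the family with expected Kullback–Leibler error $O(k\log^{3/2}(e\kappa))$. The bound does not depend on $N$, has the optimal dependence on $k$, and is within a factor $O(\sqrt{\log\kappa})$ of a minimax lower bound. The algorithm also estimates the score at the observed point, giving total empirical Bayes regret $O(k\sqrt{\log(e\kappa)})$. Our analysis measures the cost of reusing the sample by the Fisher information of the algorithm's transcript. A correction to the gradient pays this cost.

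## 1 Introduction

Gaussian models with structured covariance are used in nonparametric regression (Rasmussen and Williams, 2006), Bayesian optimization (Snoek et al., 2012), multi-task learning (Bonilla et al., 2007), and the analysis of variance components (Rao, 1972). Their predictions are determined by the covariance, which is rarely known in advance.

A common remedy is to write the covariance as a linear combination of $k$ known matrices and fit the coefficients. The matrices may represent kernels at different length scales, groups of features, or random effects. The coefficients are usually found by local ascent on the marginal likelihood, an approach going back to Anderson (1973). This likelihood is not concave and can have many local maxima (Zwiernik et al., 2017).

Two features of kernel learning make guarantees hard to obtain. First, the $N$ responses form *one* draw from an $N$-dimensional Gaussian. They cannot in general be split into independent batches, so an iterative method must reuse the same randomness in every step. Second, the ratio $\kappa$ between the largest and smallest eigenvalues is often of order $N$ or more. Least squares avoids iteration, but its standard error bound is of order $k\kappa^2$, which is then vacuous. To our knowledge, the following questions have remained open:

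> *Can every linear covariance model be learned from a single sample in polynomial time?*
> *Can the error be linear in the number of parameters, for arbitrary kernels and designs?*

We answer both questions affirmatively. We assume no eigenvalue decay, stationarity, randomness of the design, or commutativity of the kernels.

**Contributions** Our algorithm is a noisy mirror descent on a corrected likelihood gradient. Let $L=1+\log\kappa$.

- We show that reusing the sample reduces the progress of a gradient step by at most a constant times the Fisher information revealed so far (Lemmas 1 and 3). We construct a gradient whose extra progress pays for the information it reveals (Lemma 2).

- We prove expected Kullback–Leibler (KL) error $O(kL^{3/2})$ and score error $O(k\sqrt L)$, using $\mathrm{poly}(N,L)$ convex steps (Theorem 1). Both bounds extend to misspecified and non-Gaussian data. For $\kappa\ge2$ we prove lower bounds $\Omega(kL)$ and $\Omega(k)$ (Theorem 2).

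- We derive sample complexity $O(k/\epsilon^2+kL^{3/2})$ in total variation, a regret bound for denoising, and a guarantee for additive Gaussian processes with unknown radial kernels (Corollaries 1–3).

**Related Works** The closest result for general linear covariance models is due to Zwiernik et al. (2017). They show that hill climbing succeeds once the number of independent samples is a sufficiently large multiple of $N$. Their region of concavity is empty with fewer than $N$ samples. Zwiernik (2023) analyzes convex Bregman estimators, which reduce to least squares for linear constraints on the covariance. Eldar et al. (2020) estimate Toeplitz covariances in operator norm and ask about total variation guarantees without good conditioning.

For Gaussian processes, much of the theory concerns asymptotics of the exact likelihood maximizer (Mardia and Marshall, 1984; Bachoc, 2020; Qaqish et al., 2026). Chen et al. (2021) analyze stochastic gradient descent for signal and noise variances, assuming independent inputs and prescribed eigenvalue decay. Dagan et al. (2021) learn an Ising model from one sample when its interaction matrix lies in a low-dimensional subspace. There the linear structure is in the natural parameters, so the objective is convex.

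Our proof uses several established ideas. These include mirror descent (Beck and Teboulle, 2003), its analysis in local norms (Abernethy et al., 2008), and noise adapted to the mirror map (Zhang et al., 2020). Adding noise to limit overfitting comes from adaptive data analysis (Dwork et al., 2015; Russo and Zou, 2016; Pensia et al., 2018). Hannun et al. (2021) measure data leakage by Fisher information. Lemma 1 combines the identity of Stein (1981) with the chain rule for Fisher information (Zamir, 1998). The corrected gradient and its drift inequality are, to our knowledge, new.

**Notation** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The relation $a\lesssim b$ hides an absolute constant. For positive definite $A,B$, let
$$
D(A,B)=\operatorname{tr}(B^{-1}A)-N-\log\det(B^{-1}A),\qquad \mathrm{KL}(A\|B)=\tfrac12D(A,B).
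$$
The latter is the KL divergence between $\mathsf N(0,A)$ and $\mathsf N(0,B)$. With $\varphi(\lambda)=\lambda-1-\log\lambda$, the quantity $D(A,B)$ is the sum of $\varphi$ over the eigenvalues of $B^{-1}A$.

## 2 Linear Covariance Model and Single-Sample Learning

**Linear Covariance Model** The learner is given a family $\mathcal C$ of symmetric $N\times N$ matrices.

**Assumption 1.** *The set $\mathcal C$ is compact and convex, and $I\preceq M\preceq\kappa I$ for every $M\in\mathcal C$. The space $\mathcal V=\operatorname{span}(\mathcal C-\mathcal C)$ has dimension $k\ge1$, and a basis of it is known.*

One example is multiple kernel learning, where $M=I+\sum_{i=1}^k\theta_iK_i$ with known $K_i\succeq0$ and $\theta_i\in[0,\theta_{\max}]$. Another is the multi-output model $M=I+\sum_jK_j\otimes A_j$ with unknown bounded $A_j\succeq0$. The basis matrices need not be positive semidefinite, so Toeplitz matrices and prescribed sparsity patterns are also covered.

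**Data** The learner observes one vector $y\in\mathbb R^N$. The main case is $y\sim\mathsf N(0,\Sigma)$ for an unknown $\Sigma\in\mathcal C$. We allow departures from this model, measured by the Fisher divergence used in score matching (Hyvärinen, 2005).

**Assumption 2.** *For some $\Sigma\in\mathcal C$, the vector $z=\Sigma^{-1/2}y$ has a positive $C^1$ density $p$ with*
$$
\mathbb E\|z\|^6\le(3N)^3\qquad\text{and}\qquad F:=\mathbb E\|z+\nabla\log p(z)\|^2<\infty .
$$

If $y\sim\mathsf N(0,\Sigma)$, this holds with $F=0$, since $\mathbb E\|z\|^6=N(N+2)(N+4)$.

**Learning Goals** We seek $\hat M\in\mathcal C$ with small $\mathrm{KL}(\Sigma\|\hat M)$. By the chain rule, this is the total excess log-loss of Gaussian process regression with covariance $\hat M$ on a fresh path at the same inputs. We also seek an estimate $\hat s$ of the score $-\Sigma^{-1}y$ at the observed point, which determines the posterior mean.

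**Computation** We work in real arithmetic, with eigendecompositions and Gaussian sampling as primitives. We access $\mathcal C$ through convex programs
$$
\min_{M\in\mathcal C}\ \langle A,M\rangle-\log\det M. \tag{1}
$$
A solution has *accuracy* $\eta$ if it is feasible and within Frobenius distance $\eta/(\kappa\sqrt N)$ of the minimizer. The objective is $\kappa^{-2}$-strongly convex, so objective error $\eta^2/(2\kappa^4N)$ suffices. When $\mathcal C$ is described by linear matrix inequalities with a strictly feasible point, interior-point methods achieve this in polynomial time, with logarithmic dependence on the tolerance (Vandenberghe et al., 1998).

## 3 Control Sample Reuse by Fisher Information

Fix a candidate $M\in\mathcal C$, and let $B_1,\dots,B_k$ be a Frobenius-orthonormal basis of $M^{-1/2}\mathcal VM^{-1/2}$, obtained by Gram–Schmidt. Define
$$
R=M^{-1/2}\Sigma^{1/2},\qquad u=M^{-1/2}y=Rz,\qquad \Lambda=RR^\top,\qquad \Delta=\Lambda-I .
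$$
The learner can compute $u$ and the $B_i$. The other quantities appear only in the analysis. The matrix $\Delta$ is the direction from $M$ to $\Sigma$ in whitened coordinates, and it lies in the span of the $B_i$.

### 3.1 The Likelihood Gradient Points to the Truth up to an Information Term

In this basis, twice the log-likelihood gradient has coordinates $u^\top B_iu-\operatorname{tr}B_i$. With $H_0=R^\top R$, its inner product with $\Delta$ is
$$
u^\top\Delta u-\operatorname{tr}\Delta=\|(H_0-I)z\|^2+\big[z^\top(H_0-I)z-\operatorname{tr}(H_0-I)\big]. \tag{2}
$$
The first term is the squared score error of $M$. For Gaussian data and fixed $M$, the bracket has mean zero. It can have a negative mean when $M$ was computed from $y$.

To control this bias, we let the algorithm see the data only through a *transcript* $o=(o_1,\dots,o_n)$. Each entry has one of two prescribed types:

- A *noisy query* has coordinates $z^\top A_iz+a_i+\sigma\xi_i$ for $i\le k$, with fresh $\xi\sim\mathsf N(0,I_k)$.
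- A *coin* lands heads with probability $\operatorname{sech}^2(\beta z^\top Az)$, where $A\succeq0$.

The numbers $\sigma,\beta>0$ are deterministic and may vary between entries. The symmetric matrices $A_i,A$ and the scalars $a_i$ are bounded measurable functions of earlier entries. Let $p(z,o)$ be the joint density, and define
$$
S=z+\nabla_z\log p(z,o),\qquad \mathcal I=\mathbb E\|S\|^2 .
$$

**Lemma 1 (Stein Identity for Transcripts).** *Suppose Assumption 2 holds.*

*(a) The empty transcript has $\mathcal I=F$. A noisy query increases $\mathcal I$ by $4\sigma^{-2}\,\mathbb E\sum_i\|A_iz\|^2$. A coin increases it by $16\beta^2\,\mathbb E[\mathbf 1\{\text{heads}\}\|Az\|^2]$.*

*(b) Every bounded symmetric matrix $A$ that is a measurable function of the transcript satisfies*
$$
\mathbb E[z^\top Az-\operatorname{tr}A]=\mathbb E[S^\top Az].
$$

Appendix A.1 contains the proof. By part (b), the mean of (2) is at least $\frac12\mathbb E\|(H_0-I)z\|^2-\frac12\mathcal I$. This requires no union bound over $\mathcal C$, which is why $N$ does not enter our error bounds.

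### 3.2 A Corrected Gradient Pays for Its Own Information

Releasing the likelihood gradient with noise costs information $4\sigma^{-2}\mathbb E\sum_iu^\top B_i\Lambda B_iu$. This is large when $M$ underestimates $\Sigma$ in some direction. However, it is *linear* in the unknown $\Lambda$. Adding a multiple of $\sum_iB_iuu^\top B_i$ to the gradient therefore produces extra progress of the same form. The added term reveals information too, so we correct it in turn.

To make these corrections summable, we first remove a few directions. For a parameter $c\ge1$, let $Q$ project onto the eigenspaces of $\sum_iB_i^2$ with eigenvalues above $1/(32c)$, and let $P=I-Q$. Since $\operatorname{tr}\sum_iB_i^2=k$, we have $\operatorname{tr}Q\le32ck$. Define linear maps on symmetric matrices by
$$
\mathcal T_0(X)=PXP,\qquad \mathcal T_{j+1}(X)=2^{j+1}c\sum_{i=1}^k\mathcal T_j(B_i)\,X\,\mathcal T_j(B_i).
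$$
Set $J=\lceil\log_{16}(N\kappa^2)\rceil$, $\Psi=\sum_{j=1}^J\mathcal T_j$ and $\mathcal T=\mathcal T_0+\Psi$. The *corrected gradient* is
$$
\bar g_i=u^\top\mathcal T(B_i)u-\operatorname{tr}\big((P-Q)B_i\big),\qquad \bar G=\sum_i\bar g_iB_i. \tag{3}
$$
Given the $B_i$ and $P$, computing it takes $O(Jk^2)$ matrix products.

**Lemma 2 (The Correction Dominates the Information).** *For every $X\succeq0$ and $v\in\mathbb R^N$,*
$$
c\sum_i\|X^{1/2}\mathcal T(B_i)v\|^2\le v^\top\Psi(X)v+16^{-J-1}\|X\|\|v\|^2. \tag{4}
$$
*Moreover, $W=\Psi(I)$ satisfies $W=PWP\succeq0$, $\|W\|\le1/15$ and $\operatorname{tr}W\le3ck$. Finally, $\|\bar g\|\le2\|Pu\|^2+\sqrt N$.*

The proof is in Appendix A.2. We next quantify the progress made by (3). From now on, let $H=R^\top PR$, so that $\|Pu\|^2=z^\top Hz$.

**Lemma 3 (Drift of the Corrected Gradient).** *Suppose Assumptions 1 and 2 hold. Let $M\in\mathcal C$ be a measurable function of a transcript with information $\mathcal I$, and let $c\ge1$ be deterministic. Put*
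$$
e=\mathbb E\|(H-I)z\|^2,\qquad b=\mathbb E[u^\top\Psi(\Lambda)u].
$$
*Then*
$$
\mathbb E\langle\bar G,\Delta\rangle\ \ge\ \frac{\mathbb E D(\Sigma,M)}{4L}+\frac e5+b-2\mathcal I-76ck. \tag{5}
$$
*Appending $\bar g+\sigma\xi$ to the transcript increases $\mathcal I$ by at most $4(b+1)/(c\sigma^2)$.*

The proof is in Appendix A.3.

**Cancelling the Cost of Reuse** We never bound $b$. It appears as a gain in (5) and as a cost in all later steps, through $\mathcal I$. We will choose $c$ and $\sigma$ so that these contributions cancel. The main remaining costs, from the correction and from the injected noise, are both linear in $k$.

## 4 Estimation Theory of Noisy Mirror Descent

For a sufficiently small absolute constant $c_*>0$, set
$$
\zeta=c_*(NL)^{-5},\quad \eta=\zeta^{10},\quad \beta=\zeta^6,\quad \gamma=\frac1{8L},\quad \rho=1-\eta\gamma,\quad T=\Big\lceil\frac{\log(2NL)}{\eta\gamma}\Big\rceil,
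$$
$$
w_t=\rho^{T-1-t},\qquad c_t=(\gamma w_t)^{-1/2},\qquad \sigma_t^2=8c_t/\eta .
$$
All convex programs below have the form (1) and are solved to accuracy $\eta$.

**Algorithm** Let $M_0$ maximize $\log\det M$ over $\mathcal C$. For $t=0,\dots,T-1$, perform the following steps with $c=c_t$.

1. *Restart test.* Compute $x_t=\|Pu\|^2$ at $M_t$. With probability $\operatorname{sech}^2(\beta x_t)$, set $\tilde M_t=M_t$. Otherwise set $\tilde M_t=M_0$.

2. *Noisy gradient.* At $\tilde M_t$, compute the basis $B_i$, the projector $P_t$, and the vector $\bar g$ in (3). Put $g=\bar g+\sigma_t\xi$ and $G=\sum_ig_iB_i$.

3. *Mirror step.* If $\eta\|g\|>1/2$, set $M_{t+1}=\tilde M_t$. Otherwise let $M_{t+1}$ solve
$$
\min_{M\in\mathcal C}\ D(M,\tilde M_t)-\eta\big\langle G,\tilde M_t^{-1/2}M\tilde M_t^{-1/2}\big\rangle .
$$

Finally, draw $\tau\in\{0,\dots,T-1\}$ independently, with probabilities proportional to $w_t$. Return
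$$
\hat M=M_T,\qquad \hat s=-\tilde M_\tau^{-1/2}P_\tau\tilde M_\tau^{-1/2}y .
$$

**Theorem 1 (Learning from One Sample).** *Suppose Assumptions 1 and 2 hold. The algorithm uses $\mathrm{poly}(N,\log\kappa)$ operations and calls to (1). It returns $\hat M\in\mathcal C$ and $\hat s$ satisfying*
$$
\mathbb E\,\mathrm{KL}(\Sigma\|\hat M)\lesssim kL^{3/2}+LF,\qquad
\mathbb E\big\|\Sigma^{1/2}(\hat s+\Sigma^{-1}y)\big\|^2\lesssim k\sqrt L+F .
$$

We prove the theorem in Appendix B.1. The algorithm does not need to know $F$.

**Where the Rate Comes From** By (5), the divergence contracts by a constant factor over about $L/\eta$ steps. To cancel $b$ over this period, we need $c\cdot\eta\sigma^2\gtrsim L$. The correction and the noise add about $kL(c+\eta\sigma^2)$ to the divergence. The best balance is $c\asymp\eta\sigma^2\asymp\sqrt L$. Earlier steps use larger values, because their errors are later contracted away. The restart test handles rare large gradients, so that the number of steps depends on $\log\kappa$ rather than $\kappa$.

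**Theorem 2 (Minimax Lower Bound).** *Let $1\le k\le N$ and $\kappa\ge2$, and consider*
$$
\mathcal C=\{\operatorname{diag}(\theta_1,\dots,\theta_k,1,\dots,1):\theta\in[1,\kappa]^k\}.
$$
*Any estimators $\hat M\succ0$ and $\hat s$ based on $y\sim\mathsf N(0,\Sigma)$ satisfy*
$$
\sup_{\Sigma\in\mathcal C}\mathbb E\,\mathrm{KL}(\Sigma\|\hat M)\ge\frac{1-\kappa^{-1/2}}8\,k\log\kappa,\qquad
\sup_{\Sigma\in\mathcal C}\mathbb E\|\hat s+\Sigma^{-1}y\|^2\ge\frac k{23}.
$$

The proof is in Appendix B.2. Thus, in the worst case over models, both bounds of Theorem 1 with $F=0$ are optimal up to a factor $O(\sqrt L)$.

**Comparison with Classical Estimators** Projected least squares has expected KL error at most $k\kappa^2/2$. The exact maximum likelihood estimator has expected KL error $\Omega(k\sqrt\kappa)$ on the family in Theorem 2. Appendix B.3 verifies both facts. In particular, global optimization of the likelihood would not achieve the bound in Theorem 1.

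## 5 Sample Complexity and Regret of Kernel Learning

We give three consequences of Theorem 1, all proved in Appendix C. The first concerns independent copies.

**Corollary 1 (Sample Complexity).** *Under Assumption 1, $n$ independent samples from $\mathsf N(0,\Sigma)$ with $\Sigma\in\mathcal C$ yield $\hat M\in\mathcal C$ with $\mathbb E\,\mathrm{KL}(\Sigma\|\hat M)\lesssim kL^{3/2}/n$. Moreover,*
$$
n=O\big(k/\epsilon^2+kL^{3/2}\big)
$$
*samples suffice for total variation error $\epsilon$ with probability $0.9$. Both estimators use polynomially many operations and convex programs.*

Unlike the guarantee of Zwiernik et al. (2017), this sample size does not grow with $N$. The second consequence concerns regression on the observed path itself.

**Corollary 2 (Empirical Bayes Regret).** *Under Assumption 1, let $y=f+\varepsilon$, with independent $f\sim\mathsf N(0,\Sigma-I)$ and $\varepsilon\sim\mathsf N(0,I)$, where $\Sigma\in\mathcal C$. Then $\hat f=y+\hat s$ satisfies*
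$$
\mathbb E\|\hat f-f\|^2-\mathbb E\big\|\mathbb E[f\mid y]-f\big\|^2\lesssim k\sqrt L .
$$

The regret is summed over all $N$ inputs, and the benchmark knows the true kernel.

**Unknown Radial Kernels** Length scales and smoothness parameters enter a kernel nonlinearly. We can handle them through the misspecification term $F$. Suppose the input features form $m$ groups, and let $r^{(l)}_{ij}$ be the squared distance between inputs $i$ and $j$ in group $l$. Consider the covariance
$$
(\Sigma_*)_{ij}=v\,\mathbf 1\{i=j\}+\sum_{l=1}^m\int_{[0,\infty)}e^{-sr^{(l)}_{ij}}\,\mathrm d\mu_l(s),
$$
where the noise variance $v$ and the nonnegative measures $\mu_l$ are unknown. By Schoenberg (1938), these integrals represent all continuous radial kernels that are positive semidefinite in every dimension. They include Gaussian, Matérn and rational quadratic kernels.

**Corollary 3 (Additive Radial Kernels).** *Suppose $1\le v\le v_{\max}$ and the measures $\mu_l$ have combined mass at most $v_{\max}$. Suppose also that, within each group, the nonzero squared distances differ by a factor of at most $\Gamma$. From one sample $y\sim\mathsf N(0,\Sigma_*)$, we can compute in polynomial time a matrix $\hat M\succ0$ with*
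$$
\mathbb E\,\mathrm{KL}(\Sigma_*\|\hat M)\lesssim m\log(2\Gamma)\log^{5/2}(2Nv_{\max}).
$$

Here $\hat M$ belongs to an approximating linear family and need not have the integral form above.

## 6 Conclusion and Discussion

Every convex linear covariance model with bounded spectrum can be learned from one sample in polynomial time, with error linear in the number of parameters and independent of the ambient dimension. The proof works because the information revealed by a gradient is linear in the unknown covariance, so a modified gradient can offset it.

Three limitations remain. A factor $\sqrt{\log\kappa}$ separates our upper and lower bounds. Our guarantees are in expectation, and we prove no exponential tail bounds. Finally, the polynomial running time has a large degree, which we have not optimized, so the stated step size is not a practical recommendation.

## References

- J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.
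- T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics*, 1973.
- F. Bachoc. Asymptotic analysis of maximum likelihood estimation of covariance parameters for Gaussian processes: An introduction with proofs. arXiv:2009.07002, 2020.
- A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*, 2003.
- E. Bonilla, K. M. Chai, and C. Williams. Multi-task Gaussian process prediction. *NIPS*, 2007.
- H. Chen, L. Zheng, R. Al Kontar, and G. Raskutti. Gaussian process inference using mini-batch stochastic gradient descent: Convergence guarantees and empirical benefits. arXiv:2111.10461, 2021.
- Y. Dagan, C. Daskalakis, N. Dikkala, and A. V. Kandiros. Learning Ising models from one or multiple samples. *STOC*, 2021.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
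- Y. Eldar, J. Li, C. Musco, and C. Musco. Sample efficient Toeplitz covariance estimation. *SODA*, 2020.
- A. Hannun, C. Guo, and L. van der Maaten. Measuring data leakage in machine-learning models with Fisher information. *UAI*, 2021.
- A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.
- K. Mardia and R. Marshall. Maximum likelihood estimation of models for residual covariance in spatial regression. *Biometrika*, 1984.
- A. Pensia, V. Jog, and P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. *ISIT*, 2018.
- A. Qaqish, S. Banerjee, and D. Li. Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel. arXiv:2610.10080, 2026.
- C. R. Rao. Estimation of variance and covariance components in linear models. *JASA*, 1972.
- C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.
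- D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 1938.
- J. Snoek, H. Larochelle, and R. Adams. Practical Bayesian optimization of machine learning algorithms. *NIPS*, 2012.
- C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.
- L. Vandenberghe, S. Boyd, and S.-P. Wu. Determinant maximization with linear matrix inequality constraints. *SIAM Journal on Matrix Analysis and Applications*, 1998.
- R. Zamir. A proof of the Fisher information inequality via a data processing argument. *IEEE Transactions on Information Theory*, 1998.
- K. S. Zhang, G. Peyré, J. Fadili, and M. Pereyra. Wasserstein control of mirror Langevin Monte Carlo. *COLT*, 2020.
- P. Zwiernik. Entropic covariance models. arXiv:2306.03590, 2023.
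- P. Zwiernik, C. Uhler, and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B*, 2017.

## A Omitted Proofs in Section 3

Assumption 1 gives $\kappa^{-1}I\preceq\Lambda\preceq\kappa I$. Assumption 2 gives $\mathbb E\|z\|^2\le3N$ and $\mathbb E\|z\|^4\le9N^2$.

### A.1 Proof of Lemma 1

The joint density is $p(z)\prod_sp(o_s\mid z,o_{<s})$, so
$$
S=z+\nabla\log p(z)+\sum_s\nabla_z\log p(o_s\mid z,o_{<s}).
$$
For a noisy query, the summand is $2\sigma^{-1}\sum_i\xi_iA_iz$. Given $(z,o_{<s})$, it has mean zero and second moment $4\sigma^{-2}\sum_i\|A_iz\|^2$.

For a coin, let $\chi=\operatorname{sech}^2(\beta z^\top Az)$. Then $\nabla\chi=-4\beta\chi\sqrt{1-\chi}\,Az$. The summand equals $\nabla\chi/\chi$ on heads and $-\nabla\chi/(1-\chi)$ on tails. Its conditional mean is zero, and its conditional second moment is
$$
\frac{\|\nabla\chi\|^2}{\chi(1-\chi)}=16\beta^2\chi\|Az\|^2 .
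$$
The right side is also correct when $\chi=1$, because then $Az=0$. The summands are martingale differences, so their second moments add. This proves (a) and shows that $\mathcal I<\infty$.

For (b), fix $o$. The function $z\mapsto p(z,o)$ is nonnegative and $C^1$, so its gradient vanishes at its zeros. The vector field $p(z,o)A(o)z$ therefore has divergence
$$
p(z,o)\big[\operatorname{tr}A+(S-z)^\top Az\big].
$$
Since $z$ and $S$ are square integrable, both the field and its divergence are integrable in $(z,o)$. For almost every $o$, they are thus integrable in $z$. Testing against smooth cutoffs that increase to one shows that the divergence integrates to zero. Integrating over $o$ gives (b). ∎

### A.2 Proof of Lemma 2

By induction, each $\mathcal T_j$ has the form $X\mapsto\sum_\ell A_\ell XA_\ell$ with symmetric $A_\ell=PA_\ell P$. Hence it is self-adjoint, preserves the semidefinite order, and satisfies $\mathcal T_j(X)=\mathcal T_j(PXP)=P\mathcal T_j(X)P$.

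Let $\alpha_j=\|\mathcal T_j(I)\|$, and let $V$ stack the $A_\ell$ vertically. Then $\mathcal T_j(X)=V^\top(I\otimes X)V$ and $VV^\top\preceq\alpha_jI$. For symmetric $X$, this gives the Kadison–Schwarz inequality and, after taking traces, a Frobenius bound:
$$
\mathcal T_j(X)^2\preceq\alpha_j\mathcal T_j(X^2),\qquad \|\mathcal T_j(X)\|_{\rm F}\le\alpha_j\|X\|_{\rm F}. \tag{6}
$$
The definition of $P$ gives $\sum_i(PB_iP)^2\preceq P(\sum_iB_i^2)P\preceq I/(32c)$. Therefore
$$
\mathcal T_{j+1}(I)=2^{j+1}c\sum_i\mathcal T_j(PB_iP)^2\preceq2^{j-4}\alpha_j\mathcal T_j(I).
$$
Thus $\alpha_{j+1}\le2^{j-4}\alpha_j^2$. Since $\alpha_0\le1$, induction yields $\alpha_j\le16^{-j}$. It follows that $\|W\|\le1/15$. By (6),
$$
\operatorname{tr}W=\sum_{j=0}^{J-1}2^{j+1}c\sum_i\|\mathcal T_j(B_i)\|_{\rm F}^2\le2ck\sum_{j\ge0}128^{-j}\le3ck .
$$

Cauchy–Schwarz with the weights $2^{-j-1}$, whose sum is at most one, gives
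$$
c\sum_i\|X^{1/2}\mathcal T(B_i)v\|^2\le\sum_{j=0}^J2^{j+1}c\sum_i\|X^{1/2}\mathcal T_j(B_i)v\|^2=v^\top\Psi(X)v+v^\top\mathcal T_{J+1}(X)v .
$$
This proves (4), since $\mathcal T_{J+1}(X)\preceq\alpha_{J+1}\|X\|I$.

Finally, $\bar g_i=\langle B_i,\mathcal T(Puu^\top P)-(P-Q)\rangle$. Bessel's inequality, (6), and $\|P-Q\|_{\rm F}=\sqrt N$ give the bound on $\|\bar g\|$. ∎

### A.3 Proof of Lemma 3

Write $E=H-I$ and $q=\operatorname{tr}Q$. Since $\Delta$ is in the span of the $B_i$,
$$
\langle\bar G,\Delta\rangle=u^\top\mathcal T(\Delta)u-\operatorname{tr}(P\Delta)+\operatorname{tr}(Q\Delta).
$$
We have $u^\top P\Delta Pu=z^\top(H^2-H)z=\|Ez\|^2+z^\top Ez$. Also, $\operatorname{tr}(P\Delta)=\operatorname{tr}E+q$ and $\operatorname{tr}(Q\Delta)=\operatorname{tr}(Q\Lambda)-q$. Hence
$$
\langle\bar G,\Delta\rangle=\|Ez\|^2+(z^\top Ez-\operatorname{tr}E)+u^\top\Psi(\Lambda)u-u^\top Wu+\operatorname{tr}(Q\Lambda)-2q. \tag{7}
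$$
Since $\Sigma$ is fixed, all matrices on the right are bounded functions of the transcript. Lemma 1(b) applies to them.

**Bounding the Bias from Reuse** By Lemma 1(b),
$$
\mathbb E[z^\top Ez-\operatorname{tr}E]=\mathbb E[S^\top Ez]\ge-\tfrac14e-\mathcal I. \tag{8}
$$

**Bounding the Cost of the Correction** Take the polar decomposition $PR=UH^{1/2}$, with $U$ a partial isometry. Put $W'=U^\top WU$, so that $\|W'\|\le1/15$ and $\operatorname{tr}W'\le3ck$. Since $W=PWP$ and $|\sqrt h-1|\le|h-1|$ for $h\ge0$,
$$
u^\top Wu=\|W'^{1/2}H^{1/2}z\|^2\le2z^\top W'z+\tfrac2{15}\|Ez\|^2 .
$$
Lemma 1(b) and $2S^\top W'z\le S^\top W'S+z^\top W'z$ give
$$
\mathbb E[z^\top W'z]\le2\,\mathbb E\operatorname{tr}W'+\mathbb E[S^\top W'S]\le6ck+\mathcal I/15 .
$$
Consequently,
$$
\mathbb E[u^\top Wu]\le12ck+\tfrac2{15}(e+\mathcal I). \tag{9}
$$

**Relating Score Error to Divergence** Let $\psi(h)=\min\{(h-1)^2,|h-1|\}$. Then $\psi(H)\preceq E^2$ and $\psi(H)^2\preceq E^2$. By Lemma 1(b),
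$$
\mathbb E\operatorname{tr}\psi(H)=\mathbb E[z^\top\psi(H)z]-\mathbb E[S^\top\psi(H)z]\le\tfrac32e+\tfrac12\mathcal I. \tag{10}
$$
We claim that $\varphi(h)\le L\psi(h)$ for $h\ge1/\kappa$. For $h\ge1$, this follows from $\varphi(h)\le\min\{(h-1)^2/2,\,h-1\}$. For $h<1$, it follows from
$$
\varphi(h)=\sum_{n\ge2}\frac{(1-h)^n}n\le(1-h)^2\Big(\frac12+\log\frac1h\Big).
$$

Write $\Lambda$ in blocks along the ranges of $P$ and $Q$. The first diagonal block $\Lambda_{11}$ and its Schur complement both have eigenvalues at least $1/\kappa$. The block determinant formula gives
$$
D(\Sigma,M)\le\operatorname{tr}\varphi(\Lambda_{11})+\operatorname{tr}(Q\Lambda)+q\log\kappa .
$$
The matrix $H=(PR)^\top(PR)$ has the same spectrum as $P\Lambda P$, namely the eigenvalues of $\Lambda_{11}$ and $q$ zeros. Since $\psi(0)=1$, we obtain $D(\Sigma,M)\le L\operatorname{tr}\psi(H)+\operatorname{tr}(Q\Lambda)$. With (10), this yields
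$$
\frac{\mathbb ED(\Sigma,M)}{4L}\le\tfrac38e+\tfrac18\mathcal I+\mathbb E\operatorname{tr}(Q\Lambda). \tag{11}
$$

**Combining the Bounds** Take expectations in (7), and use (8), (9), (11) and $q\le32ck$. The coefficient of $e$ is $1-\frac14-\frac2{15}-\frac38\ge\frac15$. The coefficient of $-\mathcal I$ is $1+\frac2{15}+\frac18\le2$. The coefficient of $-ck$ is $12+64=76$. This proves (5).

For the last claim, $\bar g+\sigma\xi$ is a noisy query with $A_i=R^\top\mathcal T(B_i)R$. We have $\|A_iz\|=\|\Lambda^{1/2}\mathcal T(B_i)u\|$. By (4) and the choice of $J$,
$$
c\,\mathbb E\sum_i\|A_iz\|^2\le b+16^{-J-1}\kappa^2\,\mathbb E\|z\|^2\le b+1 .
$$
Lemma 1(a) now gives the claim. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 1

The transcript consists of the restart coins and the vectors $g$. Every iterate is a function of this transcript. Let $\mathcal I_t$ be its information after the coin of step $t$ and before the gradient of step $t$. Define
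$$
D_t=D(\Sigma,M_t),\quad \tilde D_t=D(\Sigma,\tilde M_t),\quad d_t=\mathbb ED_t,\quad \tilde d_t=\mathbb E\tilde D_t .
$$
Let $e_t,b_t$ be the quantities in Lemma 3 at $(\tilde M_t,c_t)$, and let $\tilde x_t=\|Pu\|^2$ at the same point. Below, $C$ denotes absolute constants that do not depend on $c_*$.

The parameter choices and $k\le N^2$ give
$$
\beta^2=\eta^3\beta^{-3}=\eta\zeta^2,\qquad \rho^T\le\frac1{2NL},\qquad w_t\ge\frac1{(2NL)^2},\qquad c_t\ge1,\qquad c_tk\le6(NL)^3. \tag{12}
$$
Since $|\lambda-1|\le2\varphi(\lambda)+1$ for $\lambda>0$, every $M\in\mathcal C$ satisfies
$$
\|\Delta\|_{\rm F}\le2D(\Sigma,M)+N,\qquad \|H\|\le\|\Lambda\|\le2D(\Sigma,M)+2. \tag{13}
$$
In particular, $D(\Sigma,M)\le NL$ implies $\|Pu\|^2\le4NL\|z\|^2$.

On $\mathcal C$, the gradient of $D(\Sigma,\cdot)$ is $M^{-1}-M^{-1}\Sigma M^{-1}$, whose Frobenius norm is at most $\kappa\sqrt N$. Solving a convex program to accuracy $\eta$ therefore changes $D(\Sigma,\cdot)$ by at most $\eta$. The exact maximizer $M$ of $\log\det$ satisfies $\operatorname{tr}(M^{-1}\Sigma)\le N$ by first-order optimality. Hence $D_0\le N\log\kappa+\eta\le NL$.

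**Lemma 4 (One Mirror Step).** *With $\Delta$ evaluated at $\tilde M_t$,*
$$
D_{t+1}\le\tilde D_t-\eta\langle G,\Delta\rangle+\eta^2\|g\|^2+4\eta^3\|g\|^3(2\tilde D_t+N)+\eta .
$$

*Proof.* Note that $\|G\|_{\rm F}=\|g\|$. If $\eta\|g\|>1/2$, then $D_{t+1}=\tilde D_t$ and $\eta\langle G,\Delta\rangle\le4\eta^3\|g\|^3\|\Delta\|_{\rm F}$. The claim follows from (13).

Otherwise, let $M^+$ be the exact minimizer, and put $Y=\tilde M_t^{-1/2}M^+\tilde M_t^{-1/2}$. The function $D$ is the Bregman divergence of $-\log\det$. First-order optimality and the three-point identity give
$$
D(\Sigma,M^+)\le\tilde D_t-\eta\langle G,\Delta\rangle+\big[\eta\langle G,Y-I\rangle-D(Y,I)\big].
$$
Over all $Y\succ0$, the bracket is maximized at $Y=(I-\eta G)^{-1}$. Its maximum is
$$
-\log\det(I-\eta G)-\eta\operatorname{tr}G\le\eta^2\|G\|_{\rm F}^2,
$$
because $-\log(1-s)-s\le s^2$ for $|s|\le1/2$. Inexact minimization adds at most $\eta$. ∎

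**Lemma 5 (One-Step Recursion).** *If $c_*$ is small enough, then*
$$
d_{t+1}\le\rho d_t-\eta\Big(\frac{e_t}{10}+b_t-2\mathcal I_t-84c_tk-2\Big).
$$

*Proof.* A restart increases the divergence only if $D_t\le NL$, and then by at most $NL$. Its conditional probability is $\tanh^2(\beta x_t)\le\beta^2x_t^2$. By (12) and (13),
$$
\tilde d_t\le d_t+NL\,\beta^2(4NL)^2\,\mathbb E\|z\|^4\le d_t+144\,\eta\zeta^2(NL)^5\le d_t+\eta\zeta. \tag{14}
$$

Next we bound a third moment. On heads, $\tilde x_t=x_t$ and $\tilde D_t=D_t$, and we use $s^3\operatorname{sech}^2s\le1$ for $s\ge0$. On tails, $\tilde D_t\le NL$ and $\tilde x_t\le4NL\|z\|^2$. Therefore
$$
\eta^3\,\mathbb E[(2\tilde D_t+N)\tilde x_t^3]\le\frac{\eta^3}{\beta^3}(2d_t+N)+\eta^3\cdot3NL\,(4NL)^3(3N)^3\le2\eta\zeta^2(d_t+N). \tag{15}
$$

For the second moment, use $2\eta^2\tilde x_t^2\le\eta\zeta\tilde x_t+\zeta^{-1}\eta^3\tilde x_t^3$. We also have $\mathbb E\tilde x_t\le e_t+5N$, since $z^\top Hz\le\frac12\|(H-I)z\|^2+\frac32\|z\|^2$. Combining these facts with (15) and $\|\bar g\|\le2\tilde x_t+\sqrt N$ gives
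$$
\eta^2\,\mathbb E\|g\|^2=\eta^2\sigma_t^2k+\eta^2\,\mathbb E\|\bar g\|^2\le8\eta c_tk+C\eta\zeta(d_t+e_t+N).
$$

The noise $\xi$ is independent of $\tilde D_t$. By (12), it satisfies $\eta^3\sigma_t^3\,\mathbb E\|\xi\|^3\le C(\eta c_tk)^{3/2}\le C\eta\zeta$. Also $\eta^3N^{3/2}\le\eta\zeta$. Together with (14) and (15), this gives
$$
\eta^3\,\mathbb E\big[\|g\|^3(2\tilde D_t+N)\big]\le C\eta\zeta(d_t+N).
$$

Now take expectations in Lemma 4. Since $\mathbb E\langle G,\Delta\rangle=\mathbb E\langle\bar G,\Delta\rangle$, Lemma 3 and (14) yield
$$
d_{t+1}\le(1-2\eta\gamma)d_t-\eta\Big(\frac{e_t}5+b_t-2\mathcal I_t-84c_tk-1\Big)+C\eta\zeta(d_t+e_t+N).
$$
Choosing $c_*$ so that $C\zeta\le\min\{\gamma,1/10,1/N\}$ proves the lemma. ∎

**Summing the Recursion** Unrolling Lemma 5 gives
$$
d_T+\eta\sum_tw_t\Big(\frac{e_t}{10}+b_t\Big)\le\rho^Td_0+2\eta\sum_tw_t\mathcal I_t+\eta\sum_tw_t(84c_tk+2). \tag{16}
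$$
On heads, $M_s=\tilde M_s$. By Lemma 1(a), the coin of step $s$ therefore adds information at most $32\beta^2(e_s+3N)$. By Lemma 3, the gradient of step $s$ adds at most
$$
\frac{4(b_s+1)}{c_s\sigma_s^2}=\frac{\eta\gamma w_s}2(b_s+1).
$$
Each $\mathcal I_t$ is at most $F$ plus the sum of all these increments. Since $\eta\sum_tw_t\le1/\gamma$,
$$
2\eta\sum_tw_t\mathcal I_t\le\frac{2F}\gamma+\frac{64\beta^2}\gamma\sum_s(e_s+3N)+\eta\sum_sw_s(b_s+1).
$$
By (12), $64\beta^2/\gamma=512L\eta\zeta^2\le\eta w_s/(20N)$ for small $c_*$. The middle term is thus at most $\eta\sum_sw_s(e_s/20+1)$.

Substitute into (16). The terms involving $b_t$ are finite and cancel, leaving
$$
d_T+\frac\eta{20}\sum_tw_te_t\le\frac12+16LF+\eta\sum_tw_t(84c_tk+4).
$$
Since $1-\sqrt\rho\ge\eta\gamma/2$, we have $\eta\sum_tw_tc_t=\eta\gamma^{-1/2}\sum_t\sqrt{w_t}\le2\gamma^{-3/2}$. Hence
$$
d_T+\frac\eta{20}\sum_tw_te_t\lesssim kL^{3/2}+LF. \tag{17}
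$$
This proves the KL bound.

For the score, $\Sigma^{1/2}(\hat s+\Sigma^{-1}y)=-(H-I)z$, with $H$ evaluated at $(\tilde M_\tau,c_\tau)$. Its expected squared norm is $\sum_tw_te_t/\sum_tw_t$. Since $\eta\sum_tw_t=(1-\rho^T)/\gamma\ge4L$, the score bound follows from (17).

Finally, $T$, $J$ and $k$ are bounded by polynomials in $N$ and $L$, which gives the running time. ∎

### B.2 Proof of Theorem 2

Let $p_\theta$ be the density of $\mathsf N(0,\theta)$. For $\theta\ge1$, we have $p_\theta\ge\theta^{-1/2}p_1$ pointwise.

Put $m_j=1/(\hat M^{-1})_{jj}$. Hadamard's inequality for $\hat M^{-1}$ gives $D(\Sigma,\hat M)\ge\sum_{j\le k}\varphi(\theta_j/m_j)$. Draw the $\theta_j$ independently and uniformly from $\{1,\kappa\}$. Condition on all observations except $y_j$ and on the estimator's randomness. With $a=\kappa^{-1/2}$, the conditional mean of the $j$th term is at least
$$
\frac12\inf_{m>0}\big[\varphi(1/m)+a\varphi(\kappa/m)\big]=\frac14(1-a)\log\kappa .
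$$
The infimum is attained at $m=(1+a\kappa)/(1+a)=\sqrt\kappa$. Summing over $j$ and dividing by two proves the first bound.

For the second, draw the $\theta_j$ uniformly from $\{1,2\}$. Every $s$ satisfies $(s+y_j)^2+(s+y_j/2)^2\ge y_j^2/8$. The Bayes risk of coordinate $j$ is therefore at least $\frac1{2\sqrt2}\cdot\frac18\ge\frac1{23}$. ∎

### B.3 Risks of the Classical Estimators

Let $y\sim\mathsf N(0,\Sigma)$. Projected least squares returns the Frobenius projection $\hat M$ of $yy^\top$ onto $\mathcal C$. If $A_1,\dots,A_k$ is an orthonormal basis of $\mathcal V$, then
$$
\mathbb E\|\hat M-\Sigma\|_{\rm F}^2\le\sum_i\operatorname{Var}(y^\top A_iy)\le2k\kappa^2 .
$$
The Hessian of $-\log\det$ has norm at most one on $\mathcal C$, so $\mathrm{KL}(\Sigma\|\hat M)\le\frac14\|\hat M-\Sigma\|_{\rm F}^2$. This gives the bound $k\kappa^2/2$.

In the family of Theorem 2, maximum likelihood clips $y_j^2$ to $[1,\kappa]$. If every $\theta_j=\kappa$, each estimate equals $1$ with probability $\Omega(\kappa^{-1/2})$. It then incurs loss $\varphi(\kappa)/2=\Omega(\kappa)$. The total risk is $\Omega(k\sqrt\kappa)$.

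## C Omitted Proofs in Section 5

### C.1 Proof of Corollary 1

Stack the samples and use the family $\{I_n\otimes M:M\in\mathcal C\}$. It has the same $k$ and $\kappa$, and its KL divergences are $n$ times those of $\mathcal C$. Theorem 1 gives the first claim.

For the second, use $O(kL^{3/2})$ samples to obtain $M'$. By Markov's inequality, $D(\Sigma,M')\le\varphi(1/2)$ with probability at least $0.95$. Since $\varphi(2)>\varphi(1/2)$, this implies $M'/2\preceq\Sigma\preceq2M'$.

Restrict $\mathcal C$ to this interval and multiply fresh samples by $(M'/2)^{-1/2}$. The resulting family satisfies Assumption 1 with $\kappa=4$. By the first claim and the inequalities of Markov and Pinsker, $O(k/\epsilon^2)$ fresh samples give total variation error at most $\epsilon$ with conditional probability at least $0.95$. ∎

### C.2 Proof of Corollary 2

The posterior mean is $y-\Sigma^{-1}y$. By orthogonality of conditional expectation, the excess risk equals $\mathbb E\|\hat s+\Sigma^{-1}y\|^2$. Since $\Sigma\succeq I$, Theorem 1 bounds it by $O(k\sqrt L)$. ∎

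### C.3 Proof of Corollary 3

Cover the nonzero squared distances in each group by at most $1+\log_2\Gamma$ disjoint intervals $[a,2a)$. The function $r\mapsto\int e^{-sr}\,\mathrm d\mu_l(s)$ is analytic on $\operatorname{Re}r>0$, where it is bounded by the mass $|\mu_l|$. By Cauchy's estimates, its Taylor polynomial of degree $\ell-1$ at $3a/2$ has error at most $\frac32\,3^{-\ell}|\mu_l|$ on $[a,2a)$. Take $\ell=\lceil\log_3(3N^2v_{\max})\rceil$.

Let $\mathcal V$ be spanned by $I$ and the matrices with entries
$$
\mathbf 1\{r^{(l)}_{ij}=0\}\qquad\text{and}\qquad (r^{(l)}_{ij})^n\,\mathbf 1\{r^{(l)}_{ij}\in[a,2a)\},
$$
over all groups, intervals, and $0\le n<\ell$. Its dimension is $k\lesssim m\log(2\Gamma)\log(2Nv_{\max})$.

Some matrix in $\mathcal V$ approximates $\Sigma_*$ entrywise within $1/(2N^2)$, and hence in operator norm within $1/(2N)$. Adding $I/(2N)$ gives $\Sigma\in\mathcal V$ with
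$$
\Sigma_*\preceq\Sigma\preceq\Sigma_*+I/N\preceq(1+1/N)\Sigma_* .
$$
Set $\kappa=3Nv_{\max}$ and $\mathcal C=\{M\in\mathcal V:I\preceq M\preceq\kappa I\}$. Then $\Sigma\in\mathcal C$, and $2I$ is strictly feasible.

The vector $z=\Sigma^{-1/2}y$ is Gaussian, with covariance eigenvalues $\nu_j\in[(1+1/N)^{-1},1]$. Assumption 2 therefore holds with $F=\sum_j\nu_j(1/\nu_j-1)^2\le1$. Finally,
$$
D(\Sigma_*,\hat M)\le D(\Sigma,\hat M)+\log\det(\Sigma_*^{-1}\Sigma)\le D(\Sigma,\hat M)+1 .
$$
Applying Theorem 1 with $L\lesssim\log(2Nv_{\max})$ proves the claim. ∎
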